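# On the Convergence Time of Nested Annealing: Exponential Lower Bounds on Inputs That Are Easy for Simulated Annealing

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Nested Annealing anneals the parameters in a separator of a cost function and minimizes over the remaining ones. Its worst case bound on $s(n)$-separable costs is $2^{O(s(n))}$, which is why it is regarded as an improvement on Simulated Annealing. We show that this bound is attained on inputs that plain Simulated Annealing solves in polynomial time.

We construct $\sqrt n$-separable quadratic costs, of bounded degree and with polynomial integer weights, on which Simulated Annealing converges in polynomial time at a fixed temperature. Nested Annealing needs $2^{\Omega(\sqrt n)}$ steps on them for every balanced separator of size $O(\sqrt n)$. For planar costs we obtain $2^{n^{1/2-o(1)}}$.

We also construct unweighted CNF formulas, of bounded width and occurrence, with a separator of size $s$ that can be as large as $\Omega(n)$. Simulated Annealing satisfies them in $O(n\log n)$ steps from a random start. Nested Annealing needs $2^{\Omega(s)}$ steps for every balanced separator of size at most $\beta s$, where the constant $\beta$ is fixed in advance.

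The lower bounds use no complexity assumption. They concern single bit moves from a uniformly random start, with the subproblems solved exactly. They hold for every schedule, including schedules that reheat, restart, or depend on the history.

## 1 Introduction

### 1.1 Basic Ideas

Simulated Annealing (SA) minimizes a cost function by a random walk that accepts uphill moves with a probability controlled by a temperature. Suppose that fixing a small set $S$ of parameters splits the cost into independent parts. Nested Annealing (NA) then walks on the assignments to $S$ alone, and evaluates each assignment by minimizing the parts recursively.

This looks as though it can only help. The state space shrinks. No path to an optimum has to climb higher than before, since a path projects to one whose costs are no larger. However, a minimum does not record how many states attain it, and SA may depend on that information. We show that losing it can cost exponential time, even if the separator and the schedule are chosen with full knowledge of the input.

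### 1.2 Previous Work

NA is due to Rajasekaran and Reif [11]. Rajasekaran [10, Theorem 4.1] bounds its convergence time on $s(n)$-separable costs, for $s(n)=n^\sigma$, by $2^{O(M(O(s(n))))}$. Here $2^{M(n)}$ is the worst case time of SA over all problems with $n$ parameters. For $M(n)=O(n)$ this gives $2^{O(s(n))}$ [10, Corollary 4.1], and planar problems are the main application. These results compare two worst cases. We know of no published input on which NA is provably exponentially slower than SA.

For SA itself, lower bounds were proved by Sasaki and Hajek [12] and, more recently, by Chen, Mikulincer, Reichman and Wein [3]. The latter amplify a weakly hard gadget by taking many copies, as we do. Other refinements of local search are known to backfire: see Bhatnagar and Randall [2] for tempering, and Sudholt [14] for memetic algorithms. In the opposite direction, Liu [9] showed that *summing* variables out of a Gibbs sampler does not hurt it.

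We borrow drift analysis from Hajek [5], the use of cutwidth in canonical paths from [1], and the hiding of a bit in a parity from [7]. Weights on two scales were used by Wegener [15] to separate annealing from the Metropolis algorithm.

### 1.3 Contents of this paper

Section 2 gives the model. Section 3 turns any bounded degree graph that is partitioned into paths into a cost that is easy for SA, and analyzes NA on it for an arbitrary set $S$. Section 4 deduces the results for $\sqrt n$-separable and planar costs. Section 5 removes the weights by a different construction.

It follows that the exponent $O(s(n))$ in [10] cannot be lowered, even on inputs that are easy for SA. It also follows that $M$ in that bound cannot be replaced by the corresponding quantity for the family of inputs at hand. For our families that quantity is $O(\log n)$.

The main difficulty is the freedom in choosing $S$. A separator may include extra parameters whose only purpose is to guide the walk, and the lower bounds have to survive every such choice.

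### 1.4 Some Definitions and Preliminaries

A cost function $C$ of $n$ binary parameters is a sum of *clauses*, each a product of functions of single parameters. Two parameters are *adjacent* if they share a clause. A set $S$ of parameters is an *$\alpha$-separator* if every component left by its removal has at most $\alpha n$ parameters. Throughout, $\alpha\in[2/3,1)$ is fixed.

We call $C$ *$s(n)$-separable* if it has a $2/3$-separator of size $O(s(n))$ and the same holds recursively for the remaining pieces. In [10] the clauses are also nodes of the graph. Our clauses have bounded width and our parameters have bounded occurrence, so this affects only the constants in separability. Our separators consist of parameters, because NA assigns values to them.

As in [10], an algorithm has *converged* once it has visited a global minimum.

## 2 A Model for NA

One step of SA on a function $f$ at temperature $T\in[0,\infty]$ picks a uniformly random parameter and proposes to flip it. If $f$ would not increase, the flip is accepted. If $f$ would increase by $\Delta>0$, it is accepted with probability $e^{-\Delta/T}$.

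For a set $S$ of parameters define the *reduced cost*
$$C_S(z)=\min\{C(x): x|_S=z\},\qquad z\in\{0,1\}^S .$$
An $x$ attaining this minimum is an *optimal extension* of $z$.

A *run* on $C_S$ starts at a uniformly random $z$. At each step it either makes one step of SA on $C_S$ or restarts at a fresh uniform state. This choice, and the temperature, may depend on $C$ and on the entire past.

The top level of NA is such a run, and so is that of the modified NA in [10, Section 5.1]. Neither converges before the run visits a minimum of $C_S$. We count only the steps of this run, so all recursive calls are answered exactly and for free.

**Lemma 2.1** *Let $\Phi:\{0,1\}^S\to[0,1]$ have mean at most $\epsilon$ under the uniform distribution. Suppose that, from every state and at every temperature, one step of SA on $C_S$ increases $\Phi$ by at most $\epsilon$ in expectation. Then any run reaches $\{\Phi\ge\lambda\}$ within $N$ steps with probability at most $(N+1)\epsilon/\lambda$.*

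**Proof.** A restart also increases $\Phi$ by at most $\epsilon$ in expectation. Stop the run when $\Phi\ge\lambda$. After $N$ steps the expectation of $\Phi$ is at most $(N+1)\epsilon$. Now apply Markov's inequality. □

## 3 Wired Cost Functions

### 3.1 Definitions

Let $H$ be a graph of maximum degree at most a constant $d$. Suppose its vertices are partitioned into $q$ paths of $H$, called *wires*, each with at least two vertices. Let $f(P)$ be the first vertex of the wire $P$.

Put $h=\lceil\log_2 8q\rceil$. Extend each wire, at its last vertex, by a *tail* of $h$ new vertices. The extended path is a *spine*. Attach a new leaf $u^*$, called a *valve*, to each tail vertex $u$. A spine together with its valves is a *gadget*.

The $n$ vertices of the resulting graph $G$ are the parameters. Put $R=2dn$ and $W=(n+1)R$, and define
$$A(x)=\sum_{uv\text{ a spine edge}}(x_u-x_v)^2+\sum_{u\text{ in a tail}}x_u(1-x_{u^*}),$$
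$$B(x)=\sum_{\text{wires }P}d\,|P|\,x_{f(P)}-\sum_{uv\in E(H)}x_ux_v,\qquad C=WA+B .$$
The *wired cost* $C$ is a quadratic polynomial with integer coefficients of size $O(n^2)$, and its adjacency graph is $G$. Each term of $A$ is 0 or 1, and in the latter case we call it *violated*. Any two values of $B$ differ by at most $R$.

The idea is as follows. The heavy part $WA$ makes each spine constant, and the light part $B$ makes 0 the correct constant. At temperatures low enough to notice $B$, the spines are frozen. SA finds the correct value anyway, because a spine of zeros leaves its $h$ valves free and a spine of ones does not. Minimizing over the valves erases this factor of $2^h$.

**Fact 3.1** *We have $C\ge(W-R)A$, and $C$ is at least the number of spines that are not identically zero. The minima are the $2^{hq}$ states in which all spines are zero, and they have cost 0.*

**Proof.** Since $x_ux_v\le(x_u+x_v)/2$, we have $B\ge\sum_P b_P$, where
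$$b_P=d|P|x_{f(P)}-\frac d2\sum_{u\in P}x_u .$$
If the spine of $P$ is all zeros then $b_P=0$. If it is all ones then $b_P\ge1$. Otherwise $b_P\ge-R$ and the spine has a violated edge. This proves both inequalities. When all spines are zero, $A=B=0$. □

### 3.2 Convergence of SA

**Theorem 3.1** *At the fixed temperature $T=W/\ln(8n)$, SA on a wired cost converges within $O(kn^8)$ steps with probability at least $1-2^{-k}$, from every start state.*

**Proof.** Note that $T\ge R$. The chain is reversible with respect to $\pi(x)=e^{-C(x)/T}/Z$.

*The minima have constant mass.* By Fact 3.1, $e^{-C/T}\le\mu^{A}$, where $\mu=e^{-(W-R)/T}\le e/(8n)$. Sum this bound over the states of one gadget whose spine has $l$ vertices.

- The zero spine contributes $2^h$.
- The spine of ones contributes $(1+\mu)^h\le2$.
- The other spines contribute at most $2^h\cdot2((1+\mu)^l-1)\le2^h\cdot4\mu l$.

Multiplying over the gadgets,
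$$Z\le2^{hq}\exp(2q2^{-h}+4\mu n)\le e^2\,2^{hq}.$$
So the minima have mass at least $e^{-2}$.

*The chain mixes rapidly.* We use the canonical path bound [13]. Suppose every pair of states $x,y$ is joined by a path of length at most $n$ that carries flow $\pi(x)\pi(y)$. If no transition carries more than $\rho$ times its stationary flow, then the spectral gap is at least $1/(\rho n)$.

Order the parameters gadget by gadget and along each spine, with each valve directly after its tail vertex. Every prefix of this order splits at most two terms of $A$. Go from $x$ to $y$ by correcting the parameters in this order.

A state $z$ on this path equals $y$ on a prefix and $x$ elsewhere. Let $\bar z$ equal $x$ on that prefix and $y$ elsewhere. Then
$$C(z)+C(\bar z)\le C(x)+C(y)+4W+2R,$$
and hence $\pi(x)\pi(y)\le e^2(8n)^4\pi(z)\pi(\bar z)$.

Fix a transition and let $z$ be its endpoint of smaller mass. Its stationary flow is $\pi(z)/n$. The transition and $\bar z$ together determine $(x,y)$, so summing over $\bar z$ gives $\rho=O(n^5)$. The gap is therefore $\Omega(n^{-6})$.

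Also $\ln(1/\min\pi)=O(n\log n)$. So after $O(n^7\log n)$ steps from any state, the lazy version of the chain is at a minimum with probability at least $e^{-2}/2$. Deleting the idle steps does not delay a visit. Repeat $O(k)$ times. □

### 3.3 Convergence of NA

Fix any set $S$ and call its members *pins*. For an integer $a\ge2$, call a gadget *$a$-good* if it has at most $a$ pins, at least two of which lie on its wire. The *lead* of such a gadget is its first pin along the spine. The lead lies on the wire.

**Lemma 3.1** *Let $z\in\{0,1\}^S$ and consider an $a$-good gadget.*

(a) *If its lead is 0, flipping the lead raises $C_S$ by at most $W+R$.*

(b) *If its lead is 1 and it has a pin equal to 0, then some such pin can be flipped without raising $C_S$.*

(c) *If all its pins are 1, flipping any of them raises $C_S$ by at least $W-R$.*

**Proof.** (a) In an optimal extension, set the spine to 1 from its first vertex through the lead. This segment has no valves and no other pins, so $A$ grows by at most 1.

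(b) Setting a valve to 1 never raises $C$. So we are done if some pinned valve is 0. Otherwise take an optimal extension in which all valves of the gadget are 1.

Let $p$ be the first pin on the spine with value 0. Let $p'$ be the pin before it, which has value 1. Set the spine to 1 from $p'$ through $p$. This repairs at least one violated edge and violates at most one new edge. The first vertex of the wire does not change, so $B$ does not grow.

(c) After the flip, the gadget has a pin equal to 0 and a wire pin equal to 1. Every extension therefore violates a term of $A$ in this gadget. Take an optimal one and set the whole gadget to 1. The result extends $z$, and $A$ has dropped by at least 1. □

Thus undoing a wrong gadget needs a heavy uphill step, while one such step can be enough to create a wrong gadget. No schedule can allow the first kind of step and forbid the second.

**Theorem 3.2** *Suppose $m$ gadgets are $a$-good for $S$, and let $\delta=(2a)^{-a}/(32a)$. Then any run on $C_S$ reaches a state of cost at most $\delta m/2$ within $N$ steps with probability at most $(N+1)2^{-\delta m/2}$.*

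**Proof.** Let $\theta=1/(2a)$. For each of the $m$ gadgets put $\phi=0$ if its lead is 0. Otherwise put $\phi=\theta^j$, where $j$ is the number of its pins equal to 0. Let
$$\Phi=\prod(1-\phi/2),$$
the product being over these gadgets. We verify the hypotheses of Lemma 2.1 with $\epsilon=2^{-\delta m}$.

Under the uniform distribution the factors are independent, and each $\phi$ equals 1 with probability at least $2^{-a}$. So $\Phi$ has mean at most $(1-2^{-a-1})^m\le\epsilon$.

Now fix a state and a temperature. For a gadget, let $D$ be the sum over its pins of the acceptance probability of the flip times the resulting change in $\phi$. The expected change of $\Phi$ in one step is
$$-\frac{\Phi}{|S|}\sum\frac{D}{2-\phi}.\tag{1}$$
Put $\kappa=e^{-(W-R)/T}\le1$. The three cases of Lemma 3.1 give the following bounds.

- In case (a) no flip lowers $\phi$, so $D\ge\theta^ae^{-(W+R)/T}$.
- In case (b) one flip is certainly accepted and gains $(2a-1)\theta^j$. Each other flip loses at most $\theta^j$. So $D\ge a\theta^j\ge\theta^a$.
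- In case (c) each pin contributes at least $-\kappa$, and $2-\phi=1$.

If $T<R$, then (1) is at most $\kappa\le e^{-n}\le\epsilon$.

Suppose $T\ge R$. A gadget in case (a) or (b) then contributes at least $\theta^a\kappa/(2e^2)\ge\theta^a\kappa/16$ to the sum in (1). If fewer than $\delta m$ gadgets are in case (c), the sum is at least
$$\frac m2\cdot\frac{\theta^a\kappa}{16}-\delta m\,a\kappa=0,$$
so (1) is not positive. If at least $\delta m$ gadgets are in case (c), then $\Phi\le\epsilon$. A step at most doubles $\Phi$, so the increase is again at most $\epsilon$.

Finally, by Fact 3.1, a state of cost at most $\delta m/2$ has at most $\delta m/2$ leads equal to 1. Such a state has $\Phi\ge2^{-\delta m/2}$. Lemma 2.1 completes the proof. □

## 4 Grids and Planar Graphs

It remains to lay out the wires so that every small separator has many good gadgets. We say that NA *needs $2^{\Omega(t)}$ steps* if, for some constant $c'>0$, every run converges within $2^{c't}$ steps with probability at most $2^{-c't}$.

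**Theorem 4.1** *There are two infinite families of bounded degree quadratic costs, with integer coefficients of size $O(n^2)$, on which SA converges in expected time $O(n^8)$ from every state at a fixed temperature. For every constant $\beta$, all large $n$, and every $\alpha$-separator $S$ with $|S|\le\beta\sqrt n$, the following hold.*

1. *The first family is $\sqrt n$-separable, and NA needs $2^{\Omega(\sqrt n)}$ steps on it.*
2. *The second family is planar, and NA needs $2^{n^{1/2-o(1)}}$ steps on it. Its smallest $\alpha$-separators have size $\Theta(\sqrt{n/\log n})$. If $|S|$ is of this order, NA needs $2^{\Omega(|S|)}$ steps.*

**Proof.** Both families are wired costs, so Theorem 3.1 gives the claim about SA. In both, the vertices of $H$ are grouped into an $L\times L$ array of *cells*.

*First family.* Each cell has four vertices. Two vertices are joined if they lie in the same cell or in cells sharing a side. Each row has a wire through two vertices of each of its cells, and each column has a wire through the other two. So $n=4L^2+O(L\log L)$.

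Contracting the cells makes $G$ planar. Hence the weighted planar separator theorem [8] shows that $G$ is $\sqrt n$-separable. Call a cell *cut* if all four of its vertices are in $S$.

*Second family.* Here $H$ is the $3L\times3L$ grid, the cells are its $3\times3$ blocks, and one wire snakes through each cell. So $n=L^2(9+2h)=\Theta(L^2\log L)$. The graph $G$ is planar, and so is the graph of parameters and clauses.

Call a cell *cut* if at least two of its vertices are in $S$. Note that a $3\times3$ grid stays connected when one vertex is removed, and that neighboring cells are joined by three disjoint edges.

*Counting good gadgets.* In both families, what remains of an uncut cell after deleting $S$ is connected. It is also joined to what remains of each neighboring uncut cell.

Suppose that some column has no cut cell, and that $t$ rows have none. Then these rows lie in one component of $G-S$, which has at least $(t/L-o(1))n$ parameters. In the first family this holds because $S$, the tails and the valves have $o(n)$ parameters in all. In the second it holds because the gadgets have equal size and $S$ meets only $o(L^2)$ of them. Hence $t\le(\alpha+o(1))L$.

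So, with $c=(1-\alpha)/2$, the cut cells occupy at least $cL$ rows or at least $cL$ columns. In either family, at least $cL$ wires therefore contain two pins. Let $a=\lceil2|S|/(cL)\rceil$. At most $cL/2$ gadgets have more than $a$ pins, so at least $cL/2$ are $a$-good.

The exponent $\delta m$ in Theorem 3.2 is thus $L\,a^{-O(a)}$. If $|S|=O(L)$, it is $\Omega(L)$. This covers the first family, and the second when $|S|=O(\sqrt{n/\log n})$. In the second family we always have $a=O(\sqrt{\log n})$, which gives $n^{1/2-o(1)}$.

Finally, the count above shows $|S|\ge cL$, while a middle line of the grid is a separator of size $3L$. □

**Observation.** Theorem 3.2 applies to quasi optimal solutions too. In the first family, NA needs $2^{\Omega(\sqrt n)}$ steps even to reach cost $o(\sqrt n)$, although the optimum is 0.

## 5 Formulas without Weights

So far, large weights kept each wrong gadget wrong. We now obtain the same effect from the agreement of neighbors in an expander. The cost of a CNF formula is its number of unsatisfied clauses, and a clause may be repeated.

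**Theorem 5.1** *Fix $\alpha$ and $\beta\ge1$. For all large $m$ and all integers $\ell\ge0$ there is a satisfiable CNF formula on $n=\Theta((\ell+1)m)$ variables with the following properties. Its width and occurrence bounds, and all implied constants, depend only on $\alpha$ and $\beta$.*

1. *It has a $2/3$-separator of size $s=\Theta(m)$ whose removal leaves a graph of bounded bandwidth.*
2. *From a uniformly random state, SA at temperature 0 converges in $O(n\log n)$ steps with probability $1-O(1/m)$.*
3. *For every $\alpha$-separator $S$ with $|S|\le\beta s$, NA needs $2^{\Omega(s)}$ steps.*

For any $0<\sigma\le1$, a suitable $\ell$ gives $s=\Theta(n^\sigma)$. The formula is then $n^\sigma$-separable.

### 5.1 The Construction

Let $d=500$. For all large $m$ there is a $d$-regular graph $H$ on $m$ vertices whose nontrivial eigenvalues are at most $d/10$ in absolute value [4]. By the expander mixing lemma [6], every set $U$ induces average degree at most $d|U|/m+d/10$.

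Let $e(U)$ be the number of edges leaving $U$. Call $v\in U$ *loose* if it has at most $2d/5$ neighbors in $U$. Removing a loose vertex from $U$ lowers $e(U)$ by at least 2. The degree bound gives the following.

**Fact 5.1** *Every $U$ satisfies $e(U)\ge\frac{2d}5\min(|U|,m-|U|)$. If $|U|\le m/10$, at least half the vertices of $U$ are loose.*

Put $c=(1-\alpha)/20$, $\gamma=c/60$ and $\eta=\gamma/16$. Choose an integer $K$ with $2^{-K/6}\le\gamma/128$, and let $g=\lceil\beta K/\eta\rceil$. A further constant $r\ge1$ is chosen in Section 5.2.

A *block* is a group of $g$ parameters. The gadget of a vertex $v$ of $H$ has three parts.

- A *cell* of $K$ parameters. Let $k_v$ be the number of ones in it. The vertex is *on* if $k_v\ge1$ and *off* otherwise.
- A *key* of $r$ blocks. It is *open* if every block has even parity and *closed* otherwise.
- A *tail* of $\ell$ blocks, which serves to adjust $n$.

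Fix a vertex $v_0$, and let $O$ be the set of vertices that are on. Define
$$C'=e(O)+[v_0\text{ is on}]+(d+1)\sum_vk_v\,[\text{the key of }v\text{ is closed}].$$
In each gadget, list the cell followed by the tail blocks. For every two consecutive groups in this list add a *tail term*, equal to 1 if all their parameters are 1 and to 0 otherwise. The cost $C$ is $C'$ plus all tail terms.

Regard $e(O)$ as a sum of one term per edge. Every term is then a bounded nonnegative integer function of boundedly many parameters. Replace it by clauses that each forbid one full assignment to those parameters, repeated according to its value. This writes $C$ as the cost of a CNF formula in which the parameters of each term are pairwise adjacent.

The minimum is 0, and at every minimum all vertices are off. The cells form a separator of size $s=Km$, which proves part 1.

### 5.2 Convergence of SA

Give each parameter an independent Poisson clock of rate 1, and propose a flip whenever it rings. Time $t\ge1$ corresponds to $O(nt)$ steps, except with probability $2^{-\Omega(n)}$.

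First, $C'$ never increases at temperature 0. A flip that lowers a tail term changes either a tail parameter or a cell with $k_v=K$, and it cannot raise $C'$. Any other accepted flip does not lower the tail terms, so it cannot raise $C'$ either.

Choose a constant $\epsilon<1/40$ so small that $|O|\le2\epsilon m$ implies $C'<\frac{2d}5\lfloor m/10\rfloor$ for large $m$. Then choose $t_0$, and after it $r$, so that
$$Ke^{-t_0}\le\epsilon/2,\qquad(1+rgt_0)2^{-r}\le\epsilon/2 .$$

*The first phase.* While a key is closed, every flip in it is accepted. So until it first opens, the key follows the free walk given by its own clocks and initial values. That walk is uniform at the start and after every ring. It therefore opens by time $t_0$ with probability at most $\epsilon/2$.

While the key is closed, the coefficient $d+1$ ensures that flips to 0 in the cell are accepted and flips to 1 are rejected. So the vertex is off at time $t_0$ provided its free walk stays closed and all $K$ clocks of its cell ring. These events are independent for different vertices, and each has probability at least $1-\epsilon$.

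By the Chernoff bound, $|O|\le2\epsilon m$ at time $t_0$, except with probability $2^{-\Omega(m)}$. From then on $|O|$ never reaches $\lfloor m/10\rfloor$, by Fact 5.1 and the monotonicity of $C'$.

*The second phase.* Consider a later unit interval of time, and a vertex that is loose in $O$ at its start. With probability at least a positive constant, each 1 in its cell rings exactly once, while all other parameters in or adjacent to the cell stay silent. All these flips are accepted, and the last one lowers $C$.

Similarly, a violated tail term is repaired with constant probability by a flip in its later block, and that flip lowers $C$. Distinct vertices and tail terms give distinct decreasing flips.

By Fact 5.1, the loose vertices and violated tail terms together number $\Omega(C)$. Hence the expectation of $C$ falls by a constant factor per unit of time. After time $O(\log n)$ it is below $1/n$. Since $C$ is a nonnegative integer, part 2 follows. □

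### 5.3 Convergence of NA

Let $S$ be an $\alpha$-separator with $|S|\le\beta Km$. Call a vertex *dirty* if some block of its gadget lies entirely in $S$, and *clean* otherwise. At most $|S|/g\le\eta m$ vertices are dirty. Call a vertex *good* if it is clean and its cell lies entirely in $S$.

In a clean gadget, the parameters outside $S$ can open the key and put a 0 in each tail block. So its key and tail terms vanish in every optimal extension. In particular, $C_S$ depends on a good cell only through whether it is on.

**Lemma 5.1** *At least $cm$ vertices are good.*

**Proof.** Suppose not. Delete the good and dirty vertices from $H$; there are at most $2cm$ of them. By Fact 5.1, any union of the remaining components that has at most $m/2$ vertices has at most $5cm$ vertices.

Some component has more than $m/2$ vertices. Otherwise each has at most $5cm$, and we could form a union with size in $(5cm,10cm]$. The other components together have at most $5cm$ vertices, so the large one has at least $(1-7c)m$.

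In the gadgets of this component, every cell and every block has a parameter outside $S$. All their parameters outside $S$ are therefore connected. Since $|S|\le\eta gm\le cn$, there are at least $(1-8c)n>\alpha n$ of them. This is a contradiction. □

**Lemma 5.2** *Let $P$ be the set of good vertices that are off in a state $z$, and suppose $|P|\le\gamma m$. Then for at least $|P|/2-\eta m$ vertices of $P$, each of the $K$ flips in the cell lowers $C_S$.*

**Proof.** Let $U\supseteq P$ be the set of vertices that are off in an optimal extension. Every clean vertex of $U\setminus P$ has a cell parameter outside $S$, so it can be turned on. Turning them all on would leave at most $(\gamma+\eta)m$ vertices off. By optimality,
$$e(U)\le d(\gamma+\eta)m+1\le2d\gamma m .$$
By Fact 5.1, $U$ or its complement has at most $5\gamma m$ vertices. The complement contains at least $(c-\gamma)m>5\gamma m$ good vertices. So $|U|\le5\gamma m\le m/10$.

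Hence at least $|P|/2-\eta m$ vertices of $U$ are both loose and clean. Turning any one of them on lowers $e(U)$ by at least 2 and raises the term for $v_0$ by at most 1. By optimality, its cell has no parameter outside $S$. So it belongs to $P$, and every flip in its cell lowers $C_S$. □

**Proof of part 3.** With the sum and product taken over the good vertices, put
$$Y=\sum2^{-k_v},\qquad\Psi=\prod(1+2^{-k_v}),\qquad\Phi=\min(1,2^{-\gamma m}\Psi).$$
Note that $2^Y\le\Psi\le4^Y$. At a minimum of $C_S$ we have $Y\ge cm$ by Lemma 5.1, so $\Phi=1$.

We verify the hypotheses of Lemma 2.1 with $\epsilon=2^{-\gamma m/2}$. The uniform mean of $\Psi$ is at most $(1+(3/4)^K)^m\le2^{\gamma m/2}$, so that of $\Phi$ is at most $\epsilon$.

If $Y\ge\gamma m$, then $\Phi=1$ and it cannot increase. If $Y\le\gamma m/4$, then $\Phi\le\epsilon$ and a step at most doubles it.

Suppose $\gamma m/4<Y<\gamma m$. Write the expected change of $\Psi$ as $(\Psi/|S|)\sum E_v$, where $E_v$ collects the flips in the cell of the good vertex $v$.

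If $k_v=k\ge1$, all $K-k$ flips to 1 leave $C_S$ unchanged and are accepted. Hence, at any temperature,
$$E_v\le\frac{2^{-k-1}(3k-K)}{1+2^{-k}}\le-\frac K8\,2^{-k}+2K2^{-K/6}.$$
The second inequality follows by treating $k\le K/6$ and $k>K/6$ separately.

If $k_v=0$, then $E_v\le0$. Since $|P|\le Y<\gamma m$, Lemma 5.2 shows that $E_v=-K/4$ for at least $|P|/2-\eta m$ of these vertices. Altogether,
$$\sum E_v\le-\frac K8\Big(Y-2\eta m-16\cdot2^{-K/6}m\Big)\le-\frac K8\Big(Y-\frac{\gamma m}4\Big)\le0 .$$
Since $\Phi$ is a concave nondecreasing function of $\Psi$, it does not increase in expectation either.

By Lemma 2.1, any run converges within $N$ steps with probability at most $(N+1)2^{-\gamma m/2}$. □

## 6 Conclusions

The bound $2^{O(s(n))}$ for NA is tight up to the constant in the exponent. It is attained on inputs that SA solves in polynomial time, and neither a better schedule nor a better separator of comparable size repairs this.

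On wired costs the loss comes from taking a minimum. Replace $C_S(z)$ by the free energy $-T\ln\sum_ye^{-C(z,y)/T}$, at the temperature of Theorem 3.1. The top level then has the marginal $\bar\pi$ of $\pi$ as its stationary distribution, and
$$\min(\bar\pi(z),\bar\pi(z'))\ge\sum_y\min(\pi(z,y),\pi(z',y)).$$
Its spectral gap is therefore at least that of SA, in the spirit of [9], and it converges in polynomially many steps.

Two questions remain. Our planar costs use weights and our unweighted formulas are not planar, and we do not know whether one family can be both planar and unweighted. Our bounds also do not cover variants of NA that solve the subproblems only approximately.

## References

[1] Berger, N., Kenyon, C., Mossel, E., and Peres, Y., 'Glauber Dynamics on Trees and Hyperbolic Graphs,' Probability Theory and Related Fields, 131, 2005.

[2] Bhatnagar, N., and Randall, D., 'Torpid Mixing of Simulated Tempering on the Potts Model,' Proc. SODA, 2004.

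[3] Chen, Z., Mikulincer, D., Reichman, D., and Wein, A.S., 'Time Lower Bounds for the Metropolis Process and Simulated Annealing,' arXiv:2312.13554, 2023.

[4] Friedman, J., 'A Proof of Alon's Second Eigenvalue Conjecture and Related Problems,' Memoirs of the AMS, 195, 2008.

[5] Hajek, B., 'Hitting-Time and Occupation-Time Bounds Implied by Drift Analysis with Applications,' Advances in Applied Probability, 14, 1982.

[6] Hoory, S., Linial, N., and Wigderson, A., 'Expander Graphs and Their Applications,' Bulletin of the AMS, 43, 2006.

[7] Ishai, Y., Sahai, A., and Wagner, D., 'Private Circuits: Securing Hardware against Probing Attacks,' Proc. CRYPTO, 2003.

[8] Lipton, R.J., and Tarjan, R.E., 'A Separator Theorem for Planar Graphs,' SIAM Journal on Applied Mathematics, 36, 1979.

[9] Liu, J.S., 'The Collapsed Gibbs Sampler in Bayesian Computations with Applications to a Gene Regulation Problem,' Journal of the American Statistical Association, 89, 1994.

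[10] Rajasekaran, S., 'On the Convergence Time of Simulated Annealing,' Technical Report MS-CIS-90-89, University of Pennsylvania, 1990.

[11] Rajasekaran, S., and Reif, J.H., 'Nested Annealing: A Provable Improvement to Simulated Annealing,' Proc. ICALP, 1988.

[12] Sasaki, G.H., and Hajek, B., 'The Time Complexity of Maximum Matching by Simulated Annealing,' Journal of the ACM, 35, 1988.

[13] Sinclair, A., 'Improved Bounds for Mixing Rates of Markov Chains and Multicommodity Flow,' Combinatorics, Probability and Computing, 1, 1992.

[14] Sudholt, D., 'The Impact of Parametrization in Memetic Evolutionary Algorithms,' Theoretical Computer Science, 410, 2009.

[15] Wegener, I., 'Simulated Annealing Beats Metropolis in Combinatorial Optimization,' Proc. ICALP, 2005.
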